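\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{coro}{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{defi}{\textbf{Definition}}
\theoremstyle{remark}
\newtheorem{rem}{\textbf{Remark}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Undecidability and PSPACE-Completeness in the Queueing Analysis of Multi-User Lyapunov-Drift Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single link with buffer-aware scheduling, the queue-length violation probability (QVP) can be approximated by a truncated Markov chain and scalar effective-capacity equations. This paper asks whether any tractable analysis exists when several users share the channel. We consider single-hop networks with finitely many i.i.d.\ slot states, integer rates, and traffic strictly inside the capacity region. The scheduler is MaxWeight or any rule within an additive constant of the maximum weight, such as drift-plus-penalty. From any two-counter machine we build a twelve-user network. Nine users have constant arrivals, and three have independent Bernoulli batch arrivals of intensity $\rho\in[1/2,1)$. If the machine does not halt, the first user has a hard latency bound independent of $\rho$. If it halts, that user has a quality-of-service exponent $\theta$ of order $1-\rho$ and a mean latency of order $1/(1-\rho)$. Hence no algorithm can decide whether a user's latency is bounded, or find its heavy-traffic order. On the positive side, in every network of this class the buffer needed for a QVP of $e^{-\ell}$ is $\ell/\theta+O(\sqrt{\ell})$, with a constant polynomial in the parameters. Thus $1/\theta$ can be approximated additively in polynomial space. With binary-encoded data, distinguishing small from large $\theta$ is PSPACE-complete, already for twelve users whose arrivals are all random and independent.
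\end{abstract}

\begin{IEEEkeywords}
Low-latency communication, buffer-aware scheduling, MaxWeight, queueing analysis, large deviation theory, heavy traffic, undecidability, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

A latency guarantee is a promise made to one user: its backlog will exceed a threshold only with a very small probability, called the queue-length violation probability (QVP). The schedulers that keep such promises react to the buffers, and they normally serve many users at once. An operator therefore needs the QVP of an individual user under a multi-user buffer-aware scheduler. This paper determines how far any algorithm can go in that task, for schedulers based on the quadratic Lyapunov drift.

\subsection{Motivation and Limitations of Existing Methods}

For a single link, effective capacity gives the decay rate of the QVP, or quality-of-service (QoS) exponent, as the root of a scalar equation \cite{wu}. Li, Chen, and Letaief studied when buffer-aware transmission makes the QVP zero, exponentially small, or smaller than exponential \cite{lcl}. Li and Chen \cite{src} then proposed a tractable approximation of the whole QVP curve. It uses a truncated Markov chain for short queues and piecewise large deviation theory (LDT) for long queues, and they demonstrated it on a Lyapunov-drift scheduler. Their work is our starting point. Lyapunov-drift scheduling was designed for many users \cite{te,neely}, so it is natural to ask for a multi-user version of their analysis.

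The known multi-user results stop short of this goal. Exponents are available for certain two-queue systems \cite{bpt}, and for overflow of the Lyapunov function whose drift the scheduler minimizes \cite{vl}. The large deviation principle for MaxWeight in \cite{subra} leaves an optimization over paths. In heavy traffic, individual queues are characterized under complete resource pooling \cite{stolyar}. Without that condition, Hurtado-Lange and Maguluri obtained certain linear combinations of the mean queue lengths, and showed that their drift equations do not determine the individual means \cite{hlm}. Recent work treats finite-time queue peaks \cite{peaks} and quantum estimation of delay tails \cite{srikant}.

The closest negative result is due to Gamarnik, who proved that stationary probabilities and large deviation rates of general constrained random walks are uncomputable \cite{gam}. Gamarnik and Katz proved that stability is undecidable for a class of multiclass networks with buffer priorities \cite{gk}. These reductions program a counter machine into freely chosen transition rules, or into routes and priorities. Single-hop MaxWeight offers none of this freedom. Its capacity region is described by a linear program, and its fluid dynamics are a nonexpansive gradient flow \cite{subra,stg}. In particular, a few packets cannot act as a control state that steers long queues. To our knowledge, it was not known whether this structure makes per-user analysis decidable.

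\subsection{Approach and Contributions}

We show that it does not. The main device is a \emph{credit queue}. Seven queues hold the state of a simulated computation, and the credit queue holds the radius of a ball around that state in which every point is legitimately reachable. MaxWeight cannot forbid an illegal step. It can, however, be made to shrink the radius by at least as much as such a step moves the center. Three further queues turn small fluctuations of their arrivals into choices of the next step. The twelfth queue, which is the one being analyzed, can build up only if an accepting state is reached with a positive radius.

The results below hold for the finite-state i.i.d.\ model and the schedulers of Section II.
\begin{itemize}
\item For twelve users with a static channel and independent arrivals, nine of them constant, it is undecidable whether a given user has a hard latency bound or a mean latency of order $1/(1-\rho)$ (Theorem~\ref{thm:main}). Whether its QoS exponent is finite is undecidable already at load at most $3/4$.
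\item The twelve-user networks use large integer rates. If the number of users is unrestricted, undecidability under MaxWeight persists with at most two packets per user and slot (Corollary~\ref{cor:small}).
\item For every network with traffic strictly inside the capacity region, we prove a nonasymptotic error bound for the LDT approximation of an individual buffer (Theorem~\ref{thm:ldt}). It yields an additive approximation of the reciprocal exponent in polynomial space, and in pseudo-polynomial time for a fixed number of users.
\item With binary-encoded data, distinguishing small from large exponents is PSPACE-complete. This holds for twelve users whose arrivals are all random and independent (Theorem~\ref{thm:pspace}).
\end{itemize}

Several ingredients are borrowed. Counter-machine reductions in queueing follow \cite{gam,gk}. Our intermediate model is a constant-rate multi-mode system, for which a related reachability problem is undecidable \cite{mms}. Henzinger and Raskin showed that open constraints do not restore decidability in hybrid systems \cite{hr}. We prove the version that we need. We also use the monotonicity of MaxWeight \cite{subra,stg}, Hajek's drift method \cite{hajek}, and sequential changes of measure \cite{de}.

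\subsection{Paper Organization and Notation}

Section II gives the model. Section III proves undecidability. Section IV determines what remains computable, and Section V concludes. The longer proofs are in the appendices.

\emph{Notation:} Boldface letters are vectors, and $\bs 1$ is the all-one vector. Inequalities, maxima, and positive parts of vectors are componentwise. The Euclidean norm is $\|\cdot\|$. We write $\mathcal O(\bs x,r)=\{\bs x':\|\bs x'-\bs x\|_\infty<r\}$, which is empty for $r\le0$. Relative entropy is denoted by $\mathrm{KL}$.

\section{System Model}

\subsection{Physical Layer Model}

There are $N$ users. The slot states $\omega[n]$ are i.i.d.\ on a finite set $\Omega$, with probabilities $p_\omega\ge p_{\min}>0$. In state $\omega$, the transmitter chooses a rate vector from a nonempty set $\mathcal S(\omega)\subset\{0,\dots,R\}^N$. The channel is \emph{static} if this set does not depend on $\omega$.

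\subsection{Link Layer Model}

The slot state also determines the arrivals $\bs a(\omega)\in\{0,\dots,R\}^N$, whose mean is $\bs\lambda$. Starting from $\bs q[0]=\bs0$, the queues evolve as
\begin{equation}\label{eq:dyn}
\bs q[n+1]=(\bs q[n]-\bs s[n])^++\bs a(\omega[n]),\qquad \bs s[n]\in\mathcal S(\omega[n]).
\end{equation}
The network has \emph{slack} $\gamma>0$ if some $\bar{\bs s}\in\sum_\omega p_\omega\,\mathrm{conv}\,\mathcal S(\omega)$ satisfies $\bar{\bs s}\ge\bs\lambda+\gamma\bs1$. Its \emph{load} is the least $\varrho$ such that $\bs\lambda\le\varrho\bar{\bs s}$ for some $\bar{\bs s}$ in that set. All networks in this paper have positive slack.

As an input to an algorithm, a network is given by listing its states, rational probabilities, arrival vectors, and rate vectors in binary. The largest slack is then computable by linear programming and has polynomial bit length.

\subsection{Buffer-Aware Scheduling Policy}

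\begin{defi}
A \emph{Lyapunov-drift scheduler with tolerance $G\ge0$} is a function $\bs s[n]=\Xi(\bs q[n],\omega[n])$ such that
\begin{equation}\label{eq:tol}
\ip{\bs q}{\Xi(\bs q,\omega)}\ge\max_{\bs s\in\mathcal S(\omega)}\ip{\bs q}{\bs s}-G .
\end{equation}
\end{defi}

The case $G=0$ is MaxWeight with arbitrary tie-breaking. A drift-plus-penalty scheduler maximizes $\ip{\hat{\bs q}}{\bs s}-VP(\bs s,\omega)$, where $P\ge0$ is the power and $\hat{\bs q}$ is a quantized version of $\bs q$. It has tolerance $NR\sup\|\hat{\bs q}-\bs q\|_\infty+V\max P$. The definition thus includes the multi-user, finite-rate counterpart of the scheduler in \cite[Sec.~IV]{src}.

\subsection{A Classical Bound on the Tail Distribution}

Throughout the paper, put
\begin{equation}\label{eq:const}
\nu=\sqrt{NR^2+G},\qquad b=\frac{\nu^2}{\gamma},\qquad \eta=\frac{\gamma}{2\nu^2},\qquad \kappa=\frac{\gamma^2}{8\nu^2}.
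\end{equation}

\begin{lemma}\label{lem:drift}
The time averages of the laws of $\bs q[n]$ converge to a stationary law $\pi$, and $\E_\pi e^{\eta\|\bs q\|}\le e^7$. For the stationary process,
\begin{equation}\label{eq:avoid}
\Pr\{\|\bs q[j]\|>8b\text{ for }j=0,\dots,n-1\}\le e^{7-\kappa n}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The QVP and the QoS exponent of user 1 are
\begin{equation}
\varepsilon(q_{\rm th})=\pi\{q_1>q_{\rm th}\},\qquad
\theta=\lim_{q_{\rm th}\to\infty}\frac{-\ln\varepsilon(q_{\rm th})}{q_{\rm th}}\in(0,\infty].
\end{equation}
Theorem~\ref{thm:ldt}, whose proof is independent of Section III, shows that the limit exists.

\section{Undecidability of the Per-User Queueing Analysis}

\subsection{Counter Machines and the Main Theorem}

\begin{defi}
A \emph{box} is a set $\mathcal B=\prod_{j=1}^3[l_j,h_j]$ with integers $1\le l_j\le h_j$, where $h_j=\infty$ is allowed. A \emph{machine} $\mathsf M$ consists of an initial configuration $\bs\zeta_0\in\{1,2,\dots\}^3$, a target box $\mathcal B_0$, and instructions $(\mathcal B_i,\bs\Delta_i)$, $i=1,\dots,I$. Here $\mathcal B_i$ is a box, $\bs\Delta_i\in\mathbb Z^3$, and $\mathcal B_i+\bs\Delta_i\subset[1,\infty)^3$. Instruction $i$ may replace $\bs\zeta\in\mathcal B_i$ by $\bs\zeta+\bs\Delta_i$. The machine \emph{accepts} if some finite run leads from $\bs\zeta_0$ into $\mathcal B_0$.
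\end{defi}

We use two known facts. First, halting of two-counter machines is undecidable \cite{minsky}. Storing the line number in $\zeta_1$ and the counters, increased by one, in $\zeta_2,\zeta_3$ shows that acceptance is undecidable. Second, reachability is PSPACE-complete for automata with one bounded counter, interval tests, and additive updates, all written in binary \cite{fj}. Hence acceptance is PSPACE-hard for machines whose boxes are all bounded.

\begin{theorem}\label{thm:main}
From a machine $\mathsf M$ one can compute, in polynomial time, an integer $\Lambda$ and a set $\mathcal S\subset\{0,\dots,2\Lambda\}^{12}$ with the following property. For $\rho\in[1/2,1)$, consider the network with static rate set $\mathcal S$ in which, in every slot,
\begin{itemize}
\item users $1,\dots,9$ each receive $\Lambda$ packets;
\item users $10,11,12$ independently receive $2\Lambda$ packets with probability $\rho/2$, and none otherwise.
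\end{itemize}
This network has slack $1-\rho$. Under every scheduler with tolerance $G$:
\begin{enumerate}
\item If $\mathsf M$ does not accept, then $q_1[n]\le\Lambda+G$ for all $n$ on every sample path.
\item If $\mathsf M$ accepts, there is a finite $C$, depending only on $\mathsf M$ and $G$, such that for all $q_{\rm th}\ge0$,
\begin{equation}\label{eq:yes}
C^{-1}e^{-C(1-\rho)q_{\rm th}}\le\varepsilon(q_{\rm th})\le Ce^{-(1-\rho)q_{\rm th}/C}.
\end{equation}
\end{enumerate}
\end{theorem}

In the first case, MaxWeight sends every packet of user 1 at the first opportunity. In the second, $\theta=\Theta(1-\rho)$, and Little's law gives a mean latency of $\Theta(1/(1-\rho))$.

\begin{coro}\label{cor:undec}
For twelve-user MaxWeight networks with a static channel and independent arrivals, each of the following is undecidable:
\begin{enumerate}
\item whether $\varepsilon(q_{\rm th})=0$ at a given threshold;
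\item whether the queue of user 1 is bounded;
\item whether $\theta$ is finite;
\item for a family as in Theorem~\ref{thm:main}, whether the mean latency of user 1 stays bounded as $\rho\to1$.
\end{enumerate}
The first three remain undecidable at load at most $3/4$.
\end{coro}

In particular, no algorithm approximates the QVP or the QoS exponent of all these networks within a finite factor. This applies to every combination of truncation and piecewise LDT. The next three subsections prove these statements.

\subsection{From Machines to Translations with Open Guards}

Let $\Delta=\max\{1,\max_i\|\bs\Delta_i\|_\infty\}$. For a box $\mathcal B$, let $\mathcal B^+=\prod_j(l_j-\frac12,h_j+\frac12)$. We simulate $\mathsf M$ by a point
\[
\bs x=(B,E,t,y,\bs z)\in\mathbb R^7,\qquad \bs z\in\mathbb R^3 .
\]
Here $B$ is a unit of length, $\bs z/B$ approximates the configuration, $E$ controls the approximation error, $t$ is a timer, and $y$ selects an instruction.

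A \emph{move} has a direction and a \emph{guard}, as listed in Table~\ref{tab:moves}. It may carry $\bs x$ along any closed segment in that direction that lies inside the guard. The initial and target sets are
\begin{align*}
\mathcal I&=\{\bs x>\bs0:\ t<B,\ \|\bs z-B\bs\zeta_0\|_\infty<E\},\\
\mathcal T&=\{\bs x>\bs0:\ t<B,\ 2\Delta E<B,\ \bs z\in B\mathcal B_0^+\}.
\end{align*}

\begin{table}[t]
\centering
\caption{The moves. Unlisted coordinates stay fixed. Every guard also requires $\bs x>\bs 0$.}
\label{tab:moves}
\begin{tabular}{lll}
\toprule
Move & Direction & Guard\\
\midrule
work $i$ & $\dot t=1$, $\dot{\bs z}=\bs\Delta_i$ & $B<t<2B$, \ $iB<y<(i+1)B$, \ $\bs z-(t-B)\bs\Delta_i\in B\mathcal B_i^+$\\
creep & $\dot t=1$, $\dot E=1$ & no further condition\\
advance & $\dot t=1$ & $t<B$\\
return & $\dot t=-1$ & $y<B$\\
shift (two moves) & $\dot y=\pm1$ & $t<B$\\
shift (two moves) & $\dot y=\pm1$ & $t>2B$\\
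\bottomrule
\end{tabular}
\end{table}

Each guard, and each of $\mathcal I$ and $\mathcal T$, is an open convex cone given by finitely many inequalities $\ip{\bs g}{\bs x}>0$. We call the vectors $\bs g$ its \emph{forms}. They are integer vectors once the inequalities containing halves are doubled. Let $\mathcal R$ be the set of points reachable from $\mathcal I$ by finitely many moves, and put
\[
\bs x_0=(4\Delta,1,2\Delta,2\Delta,4\Delta\bs\zeta_0)\in\mathcal I .
\]

\begin{lemma}\label{lem:cone}
If $\mathsf M$ does not accept, then $\mathcal R\cap\mathcal T=\emptyset$. If $\mathsf M$ accepts within $\tau\ge1$ steps, then at most $6\tau+1$ moves, each of duration at most $4\Delta(I+2)$, lead from $\bs x_0$ into $\mathcal T$. Along each of these moves, the forms of its guard are at least $\sigma=1/(8\tau)$. So are the forms of $\mathcal T$ at the endpoint.
\end{lemma}
\begin{IEEEproof}
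See Appendix B.
\end{IEEEproof}

\subsection{The Twelve-User Network}

Write the queue vector as $\bs q=(q_1,c,\bs x,\bs u)$. The scalar $c$ is the credit queue, $\bs x\in\mathbb R^7$ is the simulated point, and $\bs u\in\mathbb R^3$ holds the three random users. We specify each rate vector as $\bs s=\Lambda\bs1-\bs d$ and call $\bs d$ a \emph{displacement}. By \eqref{eq:tol}, the scheduler minimizes $\ip{\bs q}{\bs d}$ up to $G$.

An \emph{action} consists of a vector $\bs v\in\mathbb Z^9$, acting on $(q_1,c,\bs x)$, and a list of forms. The actions are:
\begin{itemize}
\item for each move with direction $\bs e$, the vector $(0,0,\bs e)$ with the forms of its guard;
\item \emph{charge}, the vector $(0,1,K\bs x_0)$ with the forms of $\mathcal I$;
\item \emph{discard}, the vector $(0,-1,\bs0)$ with no forms;
\item \emph{starve}, the vector $(2,-1,\bs0)$ with the forms of $\mathcal T$.
\end{itemize}
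Here $K=1+\max\|\bs g\|_1\ge2$, with the maximum taken over all forms. Number the action vectors $\bs v_1,\dots,\bs v_m$, with starve last. Put $\Gamma=1+\max_j\|\bs v_j\|_\infty$ and $\bs n_j=(1,-2j,j^2)$.

Action $j$ contributes the \emph{plain} displacement $\bs d_j=(\bs v_j,\bs n_j)$. For each of its forms $\bs g$, it also contributes a \emph{fallback} $\bs d_{j,\bs g}$. This is the vector $\bs d_j+\Gamma(0,-K,\bs g,\bs0)$ with its first coordinate reset to zero. Starve has the additional fallback $\bs d_*=(\bs0,\bs n_m)$. Thus
\begin{equation}\label{eq:compare}
\ip{\bs q}{\bs d_{j,\bs g}-\bs d_j}=\Gamma\big(\ip{\bs g}{\bs x}-Kc\big)-v_{j,1}q_1,
\qquad
\ip{\bs q}{\bs d_*-\bs d_m}=c-2q_1 .
\end{equation}
Let $\Lambda$ be $4$ plus the largest absolute entry of these displacements. Finally, add the displacement $\bs0$ and the \emph{flush} displacement, which equals $-\Lambda$ on users $1,\dots,9$ and $+\Lambda$ on users $10,11,12$. Call the resulting set $\mathcal D$, and let $\mathcal S=\{\Lambda\bs1-\bs d:\bs d\in\mathcal D\}$.

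For use in Section IV, we let each of users $1,\dots,9$ independently receive one \emph{extra} packet per slot with probability $\delta$, where
\begin{equation}\label{eq:delta}
0\le\delta\le\gamma^2/18,\qquad\gamma=1-\rho .
\end{equation}
Theorem~\ref{thm:main} is the case $\delta=0$. Using flush a fraction $\gamma/2$ of the time, and $\bs0$ otherwise, shows that the network has slack $\Lambda\gamma/2-\delta\ge\gamma$.

\subsection{Analysis of the Two Cases}

For $D\ge0$, let $\mathcal Z_D$ be the set of states whose first nine coordinates are at least $\Lambda$ and which satisfy
\begin{equation}\label{eq:inv}
q_1\le\Lambda+D,\qquad \mathcal O(\bs x,\,c-\Lambda-D)\subset\mathcal R .
\end{equation}

\begin{lemma}\label{lem:no}
Suppose that $\mathsf M$ does not accept and $D\ge G$. If $\bs q[n]\in\mathcal Z_D$ and $h$ extra packets arrive in slot $n$, then $\bs q[n+1]\in\mathcal Z_{D+h}$.
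\end{lemma}
\begin{IEEEproof}
Adding one packet to any of the first nine queues maps $\mathcal Z_D$ into $\mathcal Z_{D+1}$, so we may assume $h=0$. Let $\bs d$ be the chosen displacement, and mark the new state by primes. On the first nine coordinates, \eqref{eq:dyn} reads $q_i'=\max\{q_i+d_i,\Lambda\}$. If $\bs d=\bs d_j$ is plain, then \eqref{eq:tol} and \eqref{eq:compare} give
\begin{equation}\label{eq:deep}
\ip{\bs g}{\bs x}\ge K(c-G)\quad\text{for every form $\bs g$ of action $j$}.
\end{equation}
By the choice of $K$, all these forms are then positive on $\mathcal O(\bs x,c-G)$.

We first check the ball condition in \eqref{eq:inv}. We may assume that the new ball is nonempty, so that $c'=c+d_c>\Lambda+D$. There are three cases.

\emph{A plain move with direction $\bs e$.} Here $c'=c$. The guard contains the inequalities $x_i>0$, so \eqref{eq:deep} gives $\bs x\ge2\Lambda\bs1$, and hence $\bs x'=\bs x+\bs e$. Let $\tilde{\bs x}$ be a point of the old ball. Since $\|\bs e\|_\infty\le\Lambda$, both $\tilde{\bs x}$ and $\tilde{\bs x}+\bs e$ lie in $\mathcal O(\bs x,c-G)$, and so in the guard. Therefore $\tilde{\bs x}+\bs e\in\mathcal R$.

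\emph{Plain charge.} Since $\|K\bs x_0\|_\infty+1\le\Lambda$, the new ball lies in $\mathcal O(\bs x,c-G)\subset\mathcal I\subset\mathcal R$.

\emph{Any other displacement.} In this case $\|\bs d_{\bs x}\|_\infty\le-d_c$. For $\bs d_{j,\bs g}$, this follows from
\[
\|\bs d_{\bs x}\|_\infty\le(\Gamma-1)+\Gamma(K-1)=\Gamma K-1\le-d_c .
\]
For discard, starve, $\bs d_*$, $\bs0$, and flush it is immediate. Hence $\|\bs x'-\bs x\|_\infty\le c-c'$, and the new ball lies in the old one.

It remains to bound $q_1$, which increases only under plain starve. Suppose that this displacement is chosen. If $c>\Lambda+D$, then $\bs x\in\mathcal R$ by \eqref{eq:inv} and $\bs x\in\mathcal T$ by \eqref{eq:deep}, contrary to Lemma~\ref{lem:cone}. So $c\le\Lambda+D$. Comparison with $\bs d_*$ gives $2q_1\le c+G$. Therefore $q_1'\le(\Lambda+D+G)/2+2\le\Lambda+D$.
\end{IEEEproof}

\begin{lemma}\label{lem:yes}
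Suppose that $\mathsf M$ accepts within $\tau\ge1$ steps. There are $A\geq 1$ and $c_0>0$ such that
\[
\varepsilon(q_{\rm th})\ge c_0e^{-A(1-\rho)q_{\rm th}}
\]
for all $q_{\rm th}\ge0$, all $\rho\in[1/2,1)$, and all $\delta$ satisfying \eqref{eq:delta}. The constant $c_0$ depends only on $\mathsf M$, $\tau$, and $G$. One can take $A$ to be a universal polynomial in $\tau$, $I$, and the largest absolute value of an integer in $\mathsf M$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:undec}]
The construction takes polynomial time. With $\delta=0$, the first nine coordinates of $\bs q[1]$ equal $\Lambda$, so $\bs q[1]\in\mathcal Z_G$. Lemma~\ref{lem:no} gives the first case. Lemmas~\ref{lem:drift} and~\ref{lem:yes} give \eqref{eq:yes}. Each question in Corollary~\ref{cor:undec} separates the two cases, with $q_{\rm th}=\Lambda$ in the first question. At $\rho=1/2$, using flush one third of the time and $\bs0$ otherwise gives the mean service vector $\frac43\bs\lambda$. The load is therefore at most $3/4$.
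\end{IEEEproof}

\subsection{Fading Channels and Small Rates}

\begin{rem}
The randomness can be placed entirely in the channel. Give users $10,11,12$ constant arrivals $2\Lambda$ and independent two-state channels. The good state has probability $1-\rho/2$ and adds $2\Lambda$ to that user's rate in every rate vector. This changes neither the differences between weights nor the law of $\bs a-\bs s$ for a given displacement. The proofs then apply with $R=4\Lambda$. Theorem~\ref{thm:main} therefore also holds with constant arrivals for all twelve users and three independently fading links.
\end{rem}

\begin{coro}\label{cor:small}
If the number of users is unrestricted, Corollary~\ref{cor:undec} holds with $R=2$.
\end{coro}
\begin{IEEEproof}
Replace each user by a group of $\Lambda$ users. Members of the first nine groups receive one packet per slot. The others independently receive two packets with probability $\rho/2$. For $\bs d\in\mathcal D$, allow every rate vector in which $|d_i|$ members of group $i$ have rate $1-\mathrm{sgn}(d_i)$ and the rest have rate $1$. The slack is at least $(1-\rho)/2$, and the load bound is unchanged.

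Within a group, MaxWeight gives rate $0$ to the shortest queues and rate $2$ to the longest. The queues in each of the first nine groups therefore stay within one packet of each other, and their total obeys $q_i'=\max\{q_i+d_i,\Lambda\}$. The contribution of such a group to the weight of a displacement, multiplied by $\Lambda$, is within $\Lambda^2$ of $d_iq_i$. Lemma~\ref{lem:no} is pathwise and compares only displacements that agree on $\bs u$. It thus applies to the totals with $G=18\Lambda^2$, and bounds the first group when $\mathsf M$ does not accept.

When $\mathsf M$ accepts, divide the path of Appendix C equally among the members of each group, and replace each displacement on the path by the average of its allowed versions. The weight comparisons behind \eqref{eq:onestep} still hold. The same argument gives \eqref{eq:yes}, with other constants, for every member of the first group.
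\end{IEEEproof}

\section{What Remains Computable}

\subsection{An Error Bound for the LDT Approximation}

For real $\ell\ge1$, define
\[
Q(\ell)=\max\{x\in\mathbb Z:\ \pi\{q_1\ge x\}\ge e^{-\ell}\}.
\]
This is the smallest threshold whose QVP is below $e^{-\ell}$. Let $H=\lceil9/\kappa\rceil$. A finite-horizon version, for the network started empty, is
\[
\tilde Q(\ell)=\max\{x\in\mathbb Z:\ \Pr\{q_1[n]\ge x\}\ge e^{-\ell}\text{ for some }n\le H\ell\}.
\]

\begin{theorem}\label{thm:ldt}
In every network with slack $\gamma>0$, the exponent $\theta\in(0,\infty]$ exists and is the same for all Lyapunov-drift schedulers. For all $\ell\ge1$,
\begin{equation}\label{eq:ldt}
|Q(\ell)-\ell/\theta|\le C\sqrt\ell,\qquad|\tilde Q(\ell)-\ell/\theta|\le C\sqrt\ell,
\end{equation}
where $C$ is a universal polynomial in $\nu$, $1/\gamma$, and $\ln(1/p_{\min})$.
\end{theorem}
\begin{IEEEproof}
See Appendix D.
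\end{IEEEproof}

Existence of the limit is in line with \cite{subra}. The explicit rate is what gives an algorithm.

\begin{coro}\label{cor:alg}
Given a network and a rational $\xi\in(0,1)$, one can compute $1/\theta$ within additive error $\xi$ in polynomial space. For fixed $N$, one can do so in time polynomial in the input length, $R$, $1/\gamma$, and $1/\xi$.
\end{coro}
\begin{IEEEproof}
Use MaxWeight with ties broken by list order, and let $\ell$ be an integer. In the definition of $\tilde Q(\ell)$, replace $e^{-\ell}$ by a power of two in $[e^{-\ell-1},e^{-\ell}]$. The result lies between $\tilde Q(\ell)$ and $\tilde Q(\ell+1)$. By \eqref{eq:ldt} and $\theta\ge\eta$, dividing it by $\ell$ gives the required accuracy for some $\ell$ polynomial in $C$, $1/\eta$, and $1/\xi$. Forward recursion on $\{0,\dots,RH\ell\}^N$ gives the time bound.

For the space bound, let $P_0$ be a common denominator of the $p_\omega$. The integers $P_0^n\Pr\{q_1[n]\ge x\}$ and $P_0^n$ count the accepting paths of nondeterministic polynomial-space machines, which store a queue vector and a clock. The bits of such counts are computable in polynomial space \cite{ladner}. Each comparison can thus be made bit by bit, and we loop over $n$ and $x$.
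\end{IEEEproof}

There is no conflict with Corollary~\ref{cor:undec}. The number $1/\theta$ can be approximated to any additive accuracy, but it cannot be tested for being zero.

\subsection{PSPACE-Completeness with Fully Random Arrivals}

The next theorem shows that the difficulty is not confined to constant arrivals or infinite exponents.

\begin{theorem}\label{thm:pspace}
Given a network in binary and an integer $k\ge1$ in unary, it is PSPACE-complete to distinguish $\theta\le2^{-k}$ from $\theta\ge k$. Hardness holds for twelve users with a static channel, independent two-valued arrivals of positive variance, and finite $\theta$.
\end{theorem}
\begin{IEEEproof}
Membership follows from Corollary~\ref{cor:alg}. For hardness, take a machine with bounded boxes. By Theorem~\ref{thm:ldt}, we may set $G=0$. A shortest accepting run repeats no configuration, so its length is at most the cube of the largest box endpoint. The corresponding constant $A$ of Lemma~\ref{lem:yes} has polynomial bit length. Choose
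\[
1-\rho=\gamma=2^{-k}/A,\qquad\delta=8^{-k}\kappa/18 .
\]
These numbers also have polynomial bit length, and they satisfy \eqref{eq:delta}. If $\mathsf M$ accepts, Lemma~\ref{lem:yes} gives $\theta\le2^{-k}$.

Suppose that $\mathsf M$ does not accept, and consider the two-sided stationary process. Let $T\ge0$ be the least $n$ with $\|\bs q[-n]\|\le8b$. Then $\bs q[-T]\in\mathcal Z_{8b}$, because the ball in \eqref{eq:inv} is empty. Let $Y_n$ be the number of extra packets in the last $n$ slots, which is binomial with parameters $9n$ and $\delta$. Lemma~\ref{lem:no} gives $q_1[0]\le\Lambda+8b+Y_T$. By Cauchy--Schwarz and \eqref{eq:avoid},
\[
\E e^{kY_T}\le\sum_{n\ge0}\sqrt{\Pr\{T=n\}\,\E e^{2kY_n}}
\le\sum_{n\ge0}\exp\Big(\frac{7-\kappa n+9\delta e^{2k}n}{2}\Big)<\infty .
\]
Hence $\theta\ge k$. The last paragraph of Appendix C shows that $\theta$ is finite whenever $\delta>0$.
\end{IEEEproof}

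The hard instances in this theorem have loads exponentially close to one, and some of their probabilities are exponentially small.

\section{Conclusion}

No algorithm extends the single-link analysis of buffer-aware scheduling, with any finite relative error, to all multi-user Lyapunov-drift networks. For twelve users, nine of them with constant arrivals, it is undecidable whether one user has a hard latency bound or a mean latency that diverges in heavy traffic. Additive approximation of the reciprocal QoS exponent remains possible, and its gap version is PSPACE-complete. These are worst-case results over general rate sets. They leave open the smallest number of users at which undecidability appears, and the complexity for special rate sets, such as those of input-queued switches or of downlinks that serve one user per slot.

\appendices

\section{Proof of Lemma~\ref{lem:drift}}

The inequality $((q-s)^++a)^2\le q^2+2q(a-s)+a^2+s^2$, together with \eqref{eq:tol} and the slack, gives
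\[
\E\{\|\bs q'\|^2\mid\bs q\}\le\|\bs q\|^2-2\gamma\|\bs q\|+2\nu^2,
\]
where $\bs q'$ is the next state. Let $\Phi=\sqrt{\|\bs q\|^2+b^2}$. Then $|\Phi'-\Phi|\le\nu$. Concavity of the square root and $\|\bs q\|\ge\Phi-b$ give $\E\{\Phi'-\Phi\mid\bs q\}\le-\gamma+2\gamma b/\Phi$. Since $\eta\nu\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\{e^{\eta(\Phi'-\Phi)}\mid\bs q\}\le1-2\kappa+8\kappa b/\Phi .
\]
We separate the cases $\Phi\ge8b$ and $b\le\Phi<8b$, and use $8\eta b=4$, to obtain
\begin{equation}\label{eq:geom}
\E\{e^{\eta\Phi'}\mid\bs q\}\le(1-\kappa)e^{\eta\Phi}+8\kappa e^4\,\mathbb I\{\|\bs q\|\le8b\}.
\end{equation}
By induction, $\E e^{\eta\Phi[n]}\le8e^4<e^7$ for all $n$, so the laws are tight. The time averages of a countable Markov chain converge pointwise, and tightness makes the limit a stationary probability law. Fatou's lemma gives $\E_\pi e^{\eta\Phi}\le e^7$. Iterating \eqref{eq:geom} on the event in \eqref{eq:avoid} proves the last claim.

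\section{Proof of Lemma~\ref{lem:cone}}

\subsection{A Path to the Target Gives an Accepting Run}

Consider a path of moves from $\mathcal I$ to $\mathcal T$. Along it, $B$ is constant and $E$ is nondecreasing, so $\Delta E<B/2$ throughout. We claim that whenever $t\notin[B,2B]$, some configuration $\bs\zeta$ reachable by $\mathsf M$ satisfies
\begin{equation}\label{eq:approx}
\|\bs z-B\bs\zeta\|_\infty\le\Delta E .
\end{equation}
This holds initially, and $\bs z$ changes only during work moves.

Consider a maximal time interval on which $t\in[B,2B]$, and suppose that it contains a move work $i$. No shift is possible on this interval, so $y$ is constant and lies in $(iB,(i+1)B)$. Only creep and work $i$ are therefore available. The whole path starts and ends with $t<B$, so on this interval $t$ increases from $B$ to $2B$.

The vector $\bs w=\bs z-(t-B)\bs\Delta_i$ equals $\bs z$ on entry. It is constant under work $i$, and under creep it changes at rate at most $\Delta$ in the maximum norm. Thus $\|\bs w-B\bs\zeta\|_\infty\le\Delta E<B/2$ on the whole interval. During the work move we have $\bs w\in B\mathcal B_i^+$. Since $\bs\zeta$ is an integer vector, it follows that $\bs\zeta\in\mathcal B_i$. On exit $\bs z=\bs w+B\bs\Delta_i$, so \eqref{eq:approx} holds with $\bs\zeta+\bs\Delta_i$. This proves the claim. At the endpoint, \eqref{eq:approx} and $\bs z\in B\mathcal B_0^+$ give $\bs\zeta\in\mathcal B_0$, so $\mathsf M$ accepts.

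\subsection{An Accepting Run Gives a Path with Margin}

Start from $\bs x_0$, where $B=4\Delta$, $E=1$, and $t=y=B/2$. Advance to $t=B-\sigma$. For each instruction $i$ of the run, perform six moves:
\begin{enumerate}
\item shift to $y=(i+\frac12)B$;
\item creep to $t=B+\sigma$;
\item work $i$ until $t=2B-\sigma$;
\item creep to $t=2B+\sigma$;
\item shift to $y=B/2$;
\item return to $t=B-\sigma$.
\end{enumerate}
The total creep is at most $4\sigma\tau=1/2$. Hence $E\le3/2$ and $B-2\Delta E\ge1$. The creep inside $[B,2B]$ totals at most $1/4$. So $\bs w$ during each work move, and $\bs z$ between instructions, is within $\Delta/4=B/16$ of $B$ times the current configuration. In particular, $\bs z\ge\frac{15}{16}B\bs1$ throughout. All required inequalities thus hold with margin at least $\sigma$.

\section{Proof of Lemma~\ref{lem:yes}}

We construct a path in the convex cone
\[
\mathcal K=\{\bs r\in\mathbb R_{\ge0}^{12}:\ \ip{\bs r}{\bs d}\ge0\text{ for all }\bs d\in\mathcal D\},
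\]
and then show that a small change in the arrival probabilities makes the queues follow it.

\subsection{The Path}

First define the nine coordinates $\bar{\bs r}=(q_1,c,\bs x)$. They start at zero and have velocity $\bs v_j$ during action $j$. The actions are:
\begin{enumerate}
\item charge for time $1/K$, which leads to $(0,1/K,\bs x_0)$;
\item discard until $c=c_*:=\sigma/(2K)$;
\item the moves of Lemma~\ref{lem:cone};
\item starve for time $c_*/5$, which leads to $q_1=\sigma/(5K)$.
\end{enumerate}
During each action, the differences \eqref{eq:compare} belonging to that action are nonnegative. During charge, $\bs x=Kc\bs x_0$ and $\ip{\bs g}{\bs x_0}\ge1$, because it is a positive integer. During the moves, $\ip{\bs g}{\bs x}\ge\sigma\ge Kc$. During starve, $2q_1\le c\le\sigma/4$ and $\ip{\bs g}{\bs x}-Kc\ge\sigma/2$.

Let $U=2\Lambda\max\|\bar{\bs r}\|_1$, with the maximum taken along the path. During action $j$, set the last three coordinates to
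\[
\bs u=\big(Uj^2-\ip{\bar{\bs r}}{\bs v_j},\ Uj,\ U\big)\ge\bs0 .
\]
Then, for every action $i$,
\[
\ip{\bs u}{\bs n_i}=U(i-j)^2-\ip{\bar{\bs r}}{\bs v_j}.
\]
For $\bs r=(\bar{\bs r},\bs u)$, this gives $\ip{\bs r}{\bs d_j}=0$. The fallbacks of action $j$ have nonnegative inner product with $\bs r$ by the preceding paragraph. For any displacement of another action, the inner product is at least $U-2\Lambda\|\bar{\bs r}\|_1\ge0$. For flush, it is at least $\Lambda(U-\|\bar{\bs r}\|_1)\ge0$. So $\bs r\in\mathcal K$.

Before the first action, and between consecutive actions, move $\bs u$ linearly with $\bar{\bs r}$ fixed. These segments stay in $\mathcal K$ by convexity. Finally, scale the path so that it ends with $r_1=2$.

We obtain a path in $\mathcal K$ that starts at $\bs0$ and has $J$ linear segments. The increment of segment $i$ has the form
\[
t_i\bs d^{(i)}+\bs h_i .
\]
Here $t_i\ge0$, the displacement $\bs d^{(i)}\in\mathcal D$ is orthogonal to every point of the segment, and $\bs h_i$ is supported on users $10,11,12$. On the connecting segments, $\bs d^{(i)}=\bs0$. Let $W\ge1$ bound all $t_i$ and $\|\bs h_i\|_\infty$. The numbers $m,K,\Gamma,\Lambda,U$, and $1/\sigma$ are polynomially bounded in the quantities named in the lemma. Hence so are $J$ and $W$.

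\subsection{The Change of Measure}

For $L\ge1$, multiply the path by $L$ and traverse each segment in $M=\lceil WL/\gamma\rceil$ equal steps. This defines $\bs r[n]$ for $0\le n\le n_*=JM\le2JWL/\gamma$. On segment $i$,
\[
\bs r[n+1]-\bs r[n]=\alpha\bs d^{(i)}+\bs h,\qquad 0\le\alpha\le1,\quad\|\bs h\|_\infty\le\gamma .
\]

Start the network from $\pi$, and define a tilted law with independent arrivals as follows. There are no extra packets, and user $l\in\{10,11,12\}$ receives its batch with probability $(\Lambda+h_l)/(2\Lambda)$. The mean arrival vector is then $\Lambda\bs1+\bs h$.

Each tilted batch probability is within $\gamma$ of $\rho/2\in[1/4,1/2)$. Bounding relative entropy by the $\chi^2$ divergence gives a cost of at most $16\gamma^2/3$ per random user. Suppressing the extra packets costs at most $18\delta\le\gamma^2$. The total relative entropy is therefore at most
\begin{equation}\label{eq:cost}
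17\gamma^2n_*\le34JW\gamma L .
\end{equation}

In a given slot, let $\bs d$ be the chosen displacement and $\bs o=(\bs s-\bs q)^+$ the unused service. The queue increment is $\bs a-\Lambda\bs1+\bs d+\bs o$. Since $\bs0$ and $\bs d^{(i)}$ both belong to $\mathcal D$, we have $\ip{\bs q}{\bs d}\le\alpha\ip{\bs q}{\bs d^{(i)}}+G$. Also $\ip{\bs r}{\bs d}\ge0=\ip{\bs r}{\bs d^{(i)}}$, and $\ip{\bs q-\bs r}{\bs o}\le\ip{\bs q}{\bs o}\le NR^2/4$. Hence
\begin{equation}\label{eq:onestep}
\ip{\bs q-\bs r}{\bs d+\bs o-\alpha\bs d^{(i)}}\le\nu^2 .
\end{equation}
The remaining part of the increment of $\bs q-\bs r$ is $\bs a-\Lambda\bs1-\bs h$, which has conditional mean zero. The whole increment has norm at most $2\nu$. Under the tilted law, Lemma~\ref{lem:drift} therefore gives
\[
\E\|\bs q[n_*]-\bs r[n_*]\|^2\le\E_\pi\|\bs q\|^2+6\nu^2n_*\le\frac{8e^7\nu^4}{\gamma^2}+\frac{12\nu^2JWL}{\gamma}.
\]
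This is at most $L^2/2$ once $L\ge C_1/\gamma$, where $C_1\geq1$ does not depend on $\rho$ or $\delta$. Since $r_1[n_*]=2L$, the event $\{q_1[n_*]>L\}$ then has tilted probability at least $1/2$.

Under the original law, this event has probability $\varepsilon(L)$ by stationarity. The data-processing inequality and \eqref{eq:cost} give
\[
\tfrac12\ln\frac1{\varepsilon(L)}-\ln2\le34JW\gamma L .
\]
Taking $L=q_{\rm th}+C_1/\gamma$ proves the lemma, for any $A\ge68JW$.

Finally, let $\delta>0$, whether or not $\mathsf M$ accepts. The ray on which $r_1=r_{10}$ and all other coordinates vanish lies in $\mathcal K$. Tilt the mean arrivals of users $1$ and $10$ to $\Lambda+1$, and all other means to $\Lambda$. This has finite cost per slot. The preceding argument, with $\bs d^{(i)}=\bs0$, shows that $\theta<\infty$.

\section{Proof of Theorem~\ref{thm:ldt}}

In this appendix, $C$ denotes a universal polynomial in $\nu$, $1/\gamma$, and $\ln(1/p_{\min})$, which may change from line to line.

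\subsection{Comparing Two Scales}

Extend the scheduler to noninteger $\bs q\ge\bs0$ by MaxWeight. Let $\bs f(\bs q,\omega)$ be the increment in \eqref{eq:dyn}, so that $\|\bs f\|\le\nu$. For $\bs q,\bs r\ge\bs0$ and an integer $k\ge1$,
\begin{equation}\label{eq:mono}
\ip{\bs q/k-\bs r}{\bs f(\bs q,\omega)-\bs f(\bs r,\omega)}\le2\nu^2 .
\end{equation}
Indeed, the arrivals cancel, the rate vectors contribute at most $G/k+G$ by \eqref{eq:tol}, and the unused services contribute at most $NR^2/2$. The bound also holds if the two increments come from different schedulers with tolerance $G$.

A sequence of laws $\mu_t$ on $\Omega$ drives two kinds of paths. The \emph{random path} draws $\omega[t]$ from $\mu_t$. The \emph{mean path} has increments $\sum_\omega\mu_t(\omega)\bs f(\cdot,\omega)$. The \emph{cost} of the sequence is $\sum_t\mathrm{KL}(\mu_t\|p)$.

Let $\bs q$ be driven by deterministic laws $\mu_0,\dots,\mu_{kn-1}$, and let $\bs r$ be driven by their averages over consecutive blocks of length $k$. Suppose that one path is random and the other is a mean path. Then $\bs e_i=\bs q[ki]/k-\bs r[i]$ satisfies
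\begin{equation}\label{eq:track}
\E\|\bs e_n\|^2\le\E\|\bs e_0\|^2+12\nu^2n .
\end{equation}
To see this, note that $\bs e_i$ is within $\nu$ of $\bs q[t]/k-\bs r[i]$ for $t$ in block $i$. So \eqref{eq:mono} gives $\ip{\bs e_i}{\bs f(\bs q[t],\omega)-\bs f(\bs r[i],\omega)}\le4\nu^2$. Averaging over $\omega\sim\mu_t$ and over the block gives $\E\ip{\bs e_i}{\bs e_{i+1}-\bs e_i}\le4\nu^2$. Since $\|\bs e_{i+1}-\bs e_i\|\le2\nu$, \eqref{eq:track} follows. For $k=1$, the same proof allows $\mu_t$ to depend on the past.

\subsection{Rescaling a Rare Event}

\begin{lemma}\label{lem:scale}
Let $\ell,\ell'$ be positive integers, one dividing the other, and put $m=\min\{\ell,\ell'\}$. Suppose that for some initial state of norm at most $8b$ and some $n\le H\ell$,
\[
\Pr\{q_1[n]\ge y\ell\}\ge e^{-\ell}/(4H\ell).
\]
Then there is $n'\le H\ell'$ such that, both from $\bs q[0]=\bs0$ and from $\bs q[0]\sim\pi$,
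\[
\Pr\{q_1[n']\ge(y-C/\sqrt m)\ell'\}\ge\exp\big(-(1+C/\sqrt m)\ell'\big).
\]
The hypothesis and the conclusion may refer to different schedulers with tolerance $G$.
\end{lemma}
\begin{IEEEproof}
Every law $\mu$ on $\Omega$ satisfies
\begin{equation}\label{eq:var}
\sum_\omega\mu(\omega)\ln^2\frac{\mu(\omega)}{p_\omega}\le1+\ln^2\frac1{p_{\min}},
\end{equation}
because $x\ln^2x\le1$ on $[0,1]$.

Condition on the event $\mathcal A=\{q_1[n]\ge y\ell\}$, and let $\mu_t$ be the resulting law of $\omega[t]$ given the past. On $\mathcal A$,
\[
\sum_{t<n}\ln\frac{\mu_t(\omega[t])}{p_{\omega[t]}}=\ln\frac1{\Pr\{\mathcal A\}}\le\ell+\ln(4H\ell).
\]
Under the conditioned law, this sum differs from the cost of $(\mu_t)$ by a martingale, whose variance is at most $Cn$ by \eqref{eq:var}. Apply Chebyshev's inequality to this martingale, and apply \eqref{eq:track} with $k=1$. Together they show that some realization of $(\mu_t)$ has cost at most $\ell+C\sqrt\ell$ and a mean path whose first coordinate ends above $y\ell-C\sqrt\ell$. Fix this realization, which is now a deterministic sequence.

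If $\ell'=k\ell$, repeat each law $k$ times. If $\ell=k\ell'$, append fewer than $k$ copies of $p$ to make the length divisible by $k$, and average over blocks of length $k$. The appended laws cost nothing and move the mean path by at most $k\nu$.

In both cases the new sequence has length $n'\le H\ell'$. By convexity of relative entropy, its cost is at most $(1+C/\sqrt m)\ell'$. Start its random path from $\bs0$ or from $\pi$. By \eqref{eq:track} and $\E_\pi\|\bs q\|^2\le C$, it satisfies $q_1[n']\ge(y-C/\sqrt m)\ell'$ with probability at least $3/4$. By \eqref{eq:var}, its log-likelihood ratio exceeds the cost by at most $C\sqrt{\ell'}\le C\ell'/\sqrt m$, also with probability at least $3/4$. Changing measure on the intersection of these two events proves the lemma.
\end{IEEEproof}

\subsection{Completion of the Proof}

Let $\ell$ be a positive integer. The hypothesis of Lemma~\ref{lem:scale} holds with $y=\tilde Q(\ell)/\ell$ by definition. It also holds with $y=Q(\ell)/\ell$. Indeed, by \eqref{eq:avoid}, the stationary process avoids $\{\|\bs q\|\le8b\}$ during the preceding $H\ell$ slots with probability at most $e^{7-9\ell}\le e^{-\ell}/2$. A union bound over the time of a visit, followed by the Markov property, supplies the required initial state and $n$.

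Thus, for any $F_1,F_2\in\{Q,\tilde Q\}$ and $\ell,\ell',m$ as in the lemma,
\begin{equation}\label{eq:two}
F_2\big((1+C/\sqrt m)\ell'\big)\ge\Big(\frac{F_1(\ell)}{\ell}-\frac C{\sqrt m}\Big)\ell' .
\end{equation}
Let $\beta=\liminf_{\ell\to\infty}Q(\ell)/\ell$, which is at most $1/\eta$ by Lemma~\ref{lem:drift}. Since $Q$ is nondecreasing, this lower limit is the same along every arithmetic progression.

In \eqref{eq:two}, take $F_2=Q$, $\ell=m$, and $\ell'=km$ with $k\to\infty$. This gives
\[
F_1(m)\le\beta m+C\sqrt m .
\]
In particular, $Q(\ell)/\ell\to\beta$. Next take $F_1=Q$, $\ell'=m$, and $\ell=km$ with $k\to\infty$. This gives
\[
F_2(m+C\sqrt m)\ge\beta m-C\sqrt m .
\]
Both $Q$ and $\tilde Q$ are nonnegative and nondecreasing. The last two bounds therefore place each of them within $C\sqrt\ell$ of $\beta\ell$, for all real $\ell\ge1$.

By the definition of $Q$, the convergence $Q(\ell)/\ell\to\beta$ means that $\theta$ exists and equals $1/\beta$. This proves \eqref{eq:ldt}. Finally, apply Lemma~\ref{lem:scale} to two schedulers, with $G$ the larger of their tolerances and $\ell=\ell'\to\infty$. Each value of $\beta$ is then at least the other, so the two exponents agree.

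\end{document}
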